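# Efficiency of Borch's rule for risk vectors beyond the Orlicz heart

Claude

*Autonomous unpublished manuscript*

**Abstract**

For real risks, sharing by Borch's rule is Pareto efficient in the convex order whenever the total risk is integrable. We show that this fails for risk vectors: all traders can gain by leaving the Borch allocation. For risk functions of regular growth $\Phi$ that satisfy an irreducibility condition, we determine the largest domain, solid in the stop-loss order, on which the rule is efficient. In particular, it is efficient on the Orlicz heart $H_\Psi$ if and only if $\int^\infty\sqrt{\Psi(t)/\Phi(t)}\,dt/t=\infty$. Conversely, an irreducible rule made of smooth diffeomorphisms is a Borch rule as soon as it is efficient for one risk whose density is locally bounded away from zero. Finally, we give a bounded allocation of two positions between two traders whose efficiency is lost under an equivalent change of measure. Hence no notion of multivariate comonotonicity that depends only on null sets can characterize efficiency.

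*Key words:* Borch's theorem, risk vectors, convex order, multivariate comonotonicity, Orlicz heart, Cass criterion

*JEL classification:* C61, D61, G22

## 1 Introduction

Borch (1962) showed that traders with convex risk functions $r_1,\dots,r_n$ should split a total risk $X$ into parts $f_i(X)$ with equal marginal risks,
$$\nabla r_1(f_1(x))=\dots=\nabla r_n(f_n(x)),\qquad \sum_{i=1}^n f_i(x)=x. \tag{1.1}$$
For real risks this rule has a meaning that does not depend on preferences. Call an allocation efficient if it cannot be improved in the convex order. For bounded real risks the efficient allocations, the comonotone allocations and the minimizers of strictly convex expected risks are the same (see Landsberger and Meilijson (1994) and Carlier, Dana and Galichon (2012, Theorem 3.2)). Moreover, a Borch allocation of a real risk is efficient for every integrable $X$, even if its expected risks are infinite. Indeed, replacing $r_i'$ by $\arctan r_i'$ preserves (1.1) and makes the risk functions Lipschitz.

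Less is known for risk vectors. Kiesel and Rüschendorf (2010) establish (1.1) on $L^p$ under a polynomial growth condition. Kiesel and Rüschendorf (2014) take up the question of the proper domain. For real risks they work on the Orlicz hearts associated with the risk functions, and they compare different hearts by an ordering of Young functions. All expected risks are finite on these domains. The result closest to ours is Theorem 4.6 of Carlier, Dana and Galichon (2012). It says that Borch allocations of strictly convex risk functions that are continuous on a compact ball are efficient, and that bounded efficient allocations are weak limits of such allocations. This identifies the closure of the efficient set, but not the set itself.

The present paper gives conditions for efficiency that are both necessary and sufficient. The truncation by $\arctan$ has in general no analogue for vectors, and the tail of $X$ becomes decisive. For risk functions of regular growth $\Phi$ (Definition 4.1), the Borch allocation is efficient whenever
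$$\int^\infty\frac{dt}{\Phi(t)\,\mathbf E(|X|-t)^+}=\infty. \tag{1.2}$$
If the Jacobians of the rule are irreducible along one ray, this condition describes the maximal solid domain of efficiency. It is then also necessary for each single risk with a regularly varying density. For example, an irreducible mean–variance rule is efficient for a multivariate Student risk with $\nu>1$ degrees of freedom exactly when $\nu\ge2$. For $\nu<2$ another allocation has the same means and is strictly smaller in convex order for every trader.

The phenomenon also occurs for bounded risks. For two Cobb–Douglas traders and $X$ uniform on the unit square, we show that the Borch allocation can be improved for both, although it is efficient under an equivalent measure. So for vectors, unlike for real risks, efficiency cannot be read off from the set of values that an allocation takes.

The improvements pass a compensation on to ever rarer states. This resembles the inefficiency of infinite horizon economies found by Samuelson (1958), and (1.2) is a static counterpart of the criteria of Cass (1972) and Balasko and Shell (1980). Related cancellations between infinite expectations appear in Simons (1977) and Côté and Wang (2025). Aloqeili, Carlier and Ekeland (2014) derive differential restrictions on a sharing rule by assuming (1.1). We derive (1.1) from efficiency alone, for smooth irreducible rules.

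Section 2 develops a method for constructing improvements. Section 3 proves the converse of Borch's theorem, and Section 4 the sufficiency of (1.2). Section 5 contains the main characterizations. Section 6 treats exponential risk functions and bounded risks. Apart from the quadratic case, we do not classify reducible rules.

## 2 Efficient risk allocations

Let $(\Omega,\mathcal F,P)$ be non-atomic and $d\ge2$. For $X\in L^1_d$ let $\mathcal A(X)$ be the set of $(\xi_1,\dots,\xi_n)\in(L^1_d)^n$ with sum $X$. We write $\eta\le_{cx}\xi$ if $\mathbf E\varphi(\eta)\le\mathbf E\varphi(\xi)$ for all smooth convex Lipschitz $\varphi$. By mollification and monotone approximation, the inequality then holds for all lower semicontinuous convex $\varphi:\mathbb R^d\to(-\infty,\infty]$.

**Definition 2.1** An allocation $(\xi_i)\in\mathcal A(X)$ is *efficient* if every $(\eta_i)\in\mathcal A(X)$ with $\eta_i\le_{cx}\xi_i$ for all $i$ satisfies $\eta_i\overset d=\xi_i$ for all $i$. It is *improvable* if there is such an $(\eta_i)$ for which the laws of $\eta_i$ and $\xi_i$ differ for every $i$.

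A *rule* is a tuple $f=(f_1,\dots,f_n)$ of maps that sum to the identity. It is the *Borch rule* of strictly convex differentiable functions $r_i$ if (1.1) holds. In that case $f(x)$ is the only minimizer of $\sum r_i(y_i)$ subject to $\sum y_i=x$. Taking expectations gives the classical fact
$$f(X)\in\mathcal A(X),\quad r_i(f_i(X))\in L^1\ \text{ for all } i\quad\Longrightarrow\quad f(X)\text{ is efficient.} \tag{2.1}$$

For matrices put $A:B=\operatorname{tr}(AB^\top)$ and $\operatorname{sym}A=(A+A^\top)/2$. The divergence of a matrix field is taken row by row. Smooth means $C^\infty$. The signs $\lesssim$ and $\asymp$ hide positive constants, which may depend on the order of a derivative.

We use the step function $\omega_0(s)=e^{-1/s}\mathbb 1_{\{s>0\}}$, and *bumps* $\omega$, which are translates and rescalings of $\omega_0(1-|x|^2)$. For all $k\ge0$ they satisfy
$$|D^k\omega|\lesssim\sqrt\omega,\qquad (1+|s|)^k|\omega_0^{(k)}(s)|\lesssim\sqrt{\omega_0(s)}. \tag{2.2}$$

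The following lemma produces improvements from matrix fields whose sum is divergence free.

**Lemma 2.2 (Improvement)** *Let $f(X)\in\mathcal A(X)$, and let each $f_i$ be smooth and bi-Lipschitz on an open set $U$. Let $m>0$ be continuous on $U$, with $m\,dx\le P^X$ there. Let $T_i$ be smooth matrix fields on $U$ with $\sum_i\operatorname{div}T_i=0$. Put $u_i=m^{-1}\operatorname{div}T_i$ on $U$ and $u_i=0$ elsewhere. Assume that for some $c>0$, some continuous $\gamma\not\equiv0$ and all $i$:*

*a) $u_i$ is Lipschitz on $\mathbb R^d$, and $m(z)\ge c\,m(x)$ for $x,z\in U$ with $|z-x|\le c|u_i(x)|$;*

*b) $\operatorname{sym}(T_i\,Df_i^\top)\ge\gamma I$ and $\gamma\ge c\,m|u_i|^2$ on $U$;*

*c) there are smooth $\zeta_k:U\to[0,1]$ tending pointwise to $1$ such that $\zeta_kT_i$ has compact support in $U$ and $\int|T_i||\nabla\zeta_k|\,dx\to0$.*

*Then $f(X)$ is improvable.*

**Proof:** Let $w\in[0,1]$ be the density of $\mathbb 1_Um\,dx$ with respect to $P^X$, and put
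$$\eta_i=f_i(X)+\varepsilon w(X)u_i(X).$$
Then $(\eta_i)\in\mathcal A(X)$. Fix $i$ and drop the index. For smooth convex Lipschitz $\varphi$, convexity gives
$$\mathbf E\varphi(\eta)-\mathbf E\varphi(f(X))\le\int_U[\varphi(f+\varepsilon u)-\varphi(f)]\,m\,dx. \tag{2.3}$$
Integration by parts yields
$$\int\zeta_k\nabla\varphi(f)\cdot u\,m\,dx=-\int\zeta_k\,D^2\varphi(f):\operatorname{sym}(T\,Df^\top)\,dx-\int\nabla\varphi(f)\cdot T\nabla\zeta_k\,dx .$$
The function $um$ is integrable, since $u$ grows at most linearly. By b), c) and Fatou's lemma,
$$\int_U\nabla\varphi(f)\cdot u\,m\,dx\le-\mathcal I,\qquad \mathcal I:=\int_U\gamma\,(\Delta\varphi)(f)\,dx. \tag{2.4}$$
In particular $\mathcal I<\infty$.

Let $L$ be a Lipschitz constant for $f$, $f^{-1}$ and $u$. Then $|u(x)|\le L\operatorname{dist}(x,U^c)$. Since $f$ is open and bi-Lipschitz, $f(U)$ contains the open ball about $f(x)$ of radius $\operatorname{dist}(x,U^c)/L$. So for $0\le s\le\varepsilon\le\min\{1/(2L^2),c/L\}$ the map $z_s=f^{-1}(f+su):U\to U$ is well defined, and $|z_s(x)-x|\le Ls|u(x)|$. It follows that
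$$|u(x)|\le2|u(z_s(x))|,\qquad m(x)\le \frac{m(z_s(x))}{c},\qquad |z_s(x)-z_s(x')|\ge\frac{|x-x'|}{2L^2}.$$
By the last inequality, the image of Lebesgue measure under $z_s$ is at most $(2L^2)^d$ times Lebesgue measure. The second order Taylor remainder in (2.3) is therefore at most
$$\varepsilon\int_0^\varepsilon\!\!\int_U(\Delta\varphi)(f(z_s))\,|u|^2m\,dx\,ds\lesssim\varepsilon^2\int_U(\Delta\varphi)(f)\,|u|^2m\,dx\lesssim\varepsilon^2\mathcal I .$$
The constants do not depend on $\varphi$. Hence there is one $\varepsilon>0$ for which (2.3) is at most $-\varepsilon\mathcal I/2$ for all $\varphi$ and all traders. For $\varphi(y)=\sqrt{1+|y|^2}$ we have $\mathcal I>0$. □

Condition b) leaves the skew part of $T_iDf_i^\top$ free. We use this freedom to reduce the $n$ matrix inequalities to one scalar inequality.

Let $M=(M_1,\dots,M_n)$ be invertible $d\times d$ matrices with sum $I$. We call $M$ *irreducible* if the $M_i$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$. This is an open condition. We say that a matrix $Q\ne0$ *supports* $M$ if every $QM_i^{-1}$ is symmetric and positive semidefinite. Having a supporting matrix is a closed condition. For $\gamma\in\mathbb R$ and skew matrices $N_i$ put
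$$\Lambda_M(\gamma,N_1,\dots,N_n)=\sum_i(\gamma I+N_i)M_i^{-\top}.$$

**Lemma 2.3**

*1) If no matrix supports $M$, there are $T_i$ with $\sum T_i=0$ and all $\operatorname{sym}(T_iM_i^\top)$ positive definite.*

*2) If $M$ is irreducible and $Q$ supports $M$, then $Q$ and all $QM_i^{-1}$ are symmetric positive definite, and $\Lambda_M$ is onto.*

**Proof:** We use the identity $Q:T=(QM_i^{-1}):(TM_i^\top)$.

1\) The sums $\sum T_i$ with all $\operatorname{sym}(T_iM_i^\top)$ positive definite form an open convex cone. If this cone misses $0$, some $Q\neq0$ is nonnegative on its closure. By the identity, $Q$ supports $M$.

2\) Suppose that all $Q'M_i^{-1}$ are symmetric. Then so are the matrices $M_i^\top Q'=M_i^\top(Q'M_i^{-1})M_i$ and their sum $Q'$. Thus $Q'M_i=M_i^\top Q'$, and $\ker Q'$ is invariant under every $M_i$. So $Q'$ is zero or invertible. For $Q'=Q$ the summands are positive semidefinite, which proves the first claim.

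Now apply the same argument to $Q'-sQ$, with a real $s$ that makes this matrix singular. It shows that every such $Q'$ is a multiple of $Q$. A matrix $Q'$ orthogonal to the range of $\Lambda_M$ is of this kind and also satisfies $\sum\operatorname{tr}(Q'M_i^{-1})=0$. Hence it vanishes. □

In case 2) we split a given matrix $T$ by setting $(\gamma,N)=\Lambda_M^*(\Lambda_M\Lambda_M^*)^{-1}T$ and $T_i=(\gamma I+N_i)M_i^{-\top}$. Then
$$\sum_iT_i=T,\qquad\operatorname{sym}(T_iM_i^\top)=\gamma I,\qquad\gamma=\frac{Q:T}{\sum_i\operatorname{tr}(QM_i^{-1})}. \tag{2.5}$$
The splitting is linear in $T$, and it is smooth in $M$ on the open set where $\Lambda_M$ is onto. We call $Q$ *normalized* if the denominator in (2.5) is $1$. The normalized $Q$ represents the linear form $T\mapsto\gamma$, so it also depends smoothly on $M$.

It remains to find divergence free fields $T$ with $Q:T\ge0$. Let $Q$ be a smooth field of symmetric positive definite matrices, and put
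$$\Gamma_{abc}=\partial_cQ_{ab}-\partial_bQ_{ac},\qquad(\theta\wedge Q)_{abc}=\theta_cQ_{ab}-\theta_bQ_{ac}.$$
If a smooth tensor field $H_{abc}$ is skew in $(b,c)$, then $T_{ab}=\sum_c\partial_cH_{abc}$ is divergence free. The product rule gives
$$Q:T=\operatorname{div}J(H)-\tfrac12\langle\Gamma,H\rangle,\qquad J(H)_c:=\sum_{a,b}Q_{ab}H_{abc}. \tag{2.6}$$
Any vector field $J$ equals $J(H)$ for
$$H_{abc}=\frac{(Q^{-1})_{ab}J_c-(Q^{-1})_{ac}J_b}{d-1}.$$
This is where $d\ge2$ is needed. We denote the resulting field $T$ by $T[J]$. Since $\langle\theta\wedge Q,H\rangle=2\theta\cdot J(H)$, we obtain
$$Q:T[J]=\operatorname{div}J-\theta\cdot J\qquad\text{if }\Gamma=\theta\wedge Q. \tag{2.7}$$
If $Q$ is a Jacobian, then $\Gamma=0$, and (2.7) holds with $\theta=0$.

## 3 Necessity of Borch's rule

We write $Df=(Df_1,\dots,Df_n)$.

**Theorem 3.1 (Converse of Borch's theorem)** *Let $f$ be a rule whose components are smooth diffeomorphisms of $\mathbb R^d$, with $Df(x)$ irreducible for all $x$. Let $X$ have a density that is bounded away from zero on compact sets, and let $f(X)\in\mathcal A(X)$. If $f(X)$ is not improvable, then $f$ is the Borch rule of smooth risk functions with positive definite Hessians.*

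**Proof:** We apply Lemma 2.2 three times. Each time $U$ is a small ball about a point $x_0$, $m$ is constant, $\zeta_k=1$, and $\omega$ is a bump with compact support in $U$.

a) Suppose that no matrix supports $Df(x_0)$. Multiply the matrices of Lemma 2.3, 1) by $\omega$. By continuity and (2.2), Lemma 2.2 applies with $\gamma$ a small multiple of $\omega$, a contradiction. So there is a smooth field $Q$ of normalized supporting matrices.

Next, suppose that $T$ is divergence free, that $Q:T=\omega$, and that $T$ is a linear differential expression in $\omega$ with smooth coefficients. The splitting (2.5) gives $\gamma=\omega$, and (2.2) gives $|u_i|^2\lesssim\omega$. Then $f(X)$ is improvable. Hence no such $T$ exists.

b) The orthogonal complement of the kernel of $H\mapsto J(H)$ consists of the tensors $\theta\wedge Q$. Let $\Gamma^0$ be the orthogonal projection of $\Gamma$ onto this kernel. It is smooth, because $H\mapsto J(H)$ is onto. If $\Gamma^0(x_0)\ne0$, then $H=-2\omega\Gamma^0/|\Gamma^0|^2$ gives $Q:T=\omega$ in (2.6), which is excluded. Hence $\Gamma=\theta\wedge Q$ for a smooth field $\theta$.

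c) Suppose that $\theta$ is not closed, say $h=\partial_2\theta_1-\partial_1\theta_2\ne0$ at $x_0$. Put $\sigma=\omega/h$ and
$$J=(\partial_2\sigma-\theta_2\sigma,\ \theta_1\sigma-\partial_1\sigma,\ 0,\dots,0).$$
Then (2.7) gives $Q:T[J]=h\sigma=\omega$, which is again excluded. So $\theta=-\nabla\log\lambda$ for a smooth $\lambda>0$ on $\mathbb R^d$.

The equation $\Gamma=\theta\wedge Q$ now says that the rows of $\lambda Q$ are closed. Thus $\lambda Q=DW$ for a smooth map $W$. At $f_i(x)$, the Jacobian of $W\circ f_i^{-1}$ is $\lambda Q\,(Df_i)^{-1}$, which is symmetric positive definite. Therefore $W\circ f_i^{-1}=\nabla r_i$ for a function $r_i$ with
$$D^2r_i(f_i(x))=\lambda(x)\,Q(x)\,Df_i(x)^{-1}. \tag{3.1}$$
This proves (1.1). □

Steps b) and c) solve an underdetermined linear equation by differentiation alone. This device is known from Gromov (1986, Section 2.3.8).

## 4 Sufficiency of Borch's rule

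A *Young function* is here a convex function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi\not\equiv0$.

**Definition 4.1** Strictly convex $C^1$ functions $r_1,\dots,r_n$ on $\mathbb R^d$ have *regular growth $\Phi$* if $\Phi$ is a Young function and, for large $t$ and $|y|$, the functions $\Phi$ and $r_i$ are smooth and
$$t\Phi''(t)\asymp\Phi'(t),\qquad D^2r_i(y)\gtrsim\Phi''(|y|)I,\qquad|D^kr_i(y)|\lesssim\Phi''(|y|)\,|y|^{2-k}\quad(k\ge2).$$

For example, positively homogeneous functions of degree $p>1$ have regular growth $t^p$ if they are smooth with positive definite Hessians off the origin.

Integrating the first condition gives $0<\alpha\le\beta$ such that, for $s\ge1$ and large $t$,
$$s^\alpha\le\frac{\Phi'(st)}{\Phi'(t)}\le s^\beta,\qquad\Phi(t)\asymp t\Phi'(t)\asymp t^2\Phi''(t). \tag{4.1}$$
Integrating the other two along rays gives, for large $|y|$,
$$r_i(y)\asymp y\cdot\nabla r_i(y)\asymp|y|\,|\nabla r_i(y)|\asymp\Phi(|y|). \tag{4.2}$$

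**Lemma 4.2** *Risk functions of regular growth have a unique Borch rule $f$, and $f$ is continuous. Put $W=\nabla r_i\circ f_i$. Outside a large ball, each $f_i$ is smooth and bi-Lipschitz, $Q=DW$ is symmetric and supports $Df$, and*
$$|f_i(x)|\asymp|x|,\quad|D^kf_i(x)|\lesssim|x|^{1-k},\quad Q(x)\asymp\Phi''(|x|)I,\quad|D^k(Q^{-1})(x)|\lesssim\frac{|x|^{-k}}{\Phi''(|x|)}.$$

**Proof:** The $r_i$ are superlinear, strictly convex and $C^1$. Hence so are their conjugates $r_i^*$ and the sum $\sum r_i^*$. The gradients of all these functions are homeomorphisms of $\mathbb R^d$. So (1.1) has the unique solution $W=(\sum\nabla r_i^*)^{-1}$, $f_i=\nabla r_i^*\circ W$.

For large $|x|$, (4.2) gives $\Phi'(|f_i|)\asymp|W|$, so the $|f_i|$ are comparable by (4.1). Also
$$|W||x|\ge\sum_i W\cdot f_i\gtrsim|W|\sum_i|f_i|.$$
Thus $|f_i|\asymp|x|$. With $Q_i=D^2r_i(f_i)$, the inverse function theorem gives
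$$Q=\Big(\sum_iQ_i^{-1}\Big)^{-1},\qquad Df_i=Q_i^{-1}Q. \tag{4.3}$$
The derivative bounds follow from (4.3) by induction on $k$. Both $f_i$ and $f_i^{-1}$ have bounded derivatives outside large balls. Two points outside a ball can be joined outside it by a path whose length is comparable to their distance. This gives the bi-Lipschitz property. □

In particular $f(X)\in\mathcal A(X)$ for all $X\in L^1_d$. For a random variable or vector $Y$, let $\pi_Y(t)=\mathbf E(|Y|-t)^+$ be the stop-loss transform of $|Y|$. We use the convention $1/0=\infty$.

**Theorem 4.3 (Integral test)** *Let $f$ be the Borch rule of risk functions of regular growth $\Phi$. If $X\in L^1_d$ and*
$$\int^\infty\frac{dt}{\Phi(t)\,\pi_X(t)}=\infty, \tag{4.4}$$
*then $f(X)$ is efficient.*

We flatten the $r_i$ to Lipschitz functions, so slowly that $f$ remains almost optimal. The weights are chosen as in the recurrence criterion of Nash-Williams (1959).

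**Proof:** By (2.1) we may assume that $X$ is unbounded. Subtracting from $r_i$ its tangent plane at $f_i(0)$ does not change $f$. So we may also assume $r_i\ge r_i(f_i(0))=0$.

Put $t_k=\Phi^{-1}(2^k)$, so that $t_{k+1}\le2t_k$. Let $B_i(x)$ be the closed ball with centre $f_i(x)$ and radius $|f_i(x)|/2$. By (4.2) there is $\ell\in\mathbb N$ such that, for large $j$,
$$2^{j-\ell}\le r_i\le2^{j+\ell}\ \text{ on }B_i(x)\qquad\text{if }t_j<|x|\le t_{j+1}. \tag{4.5}$$
Define
$$p_k=\Phi'(t_k)\,\mathbf E\big[|X|\mathbb 1_{\{|X|>t_{k-\ell}\}}\big]\le2\Phi'(t_k)\,\pi_X(t_{k-\ell}/2).$$
The integral in (4.4) over $[t_{k-\ell-1}/2,\,t_{k-\ell}/2]$ is $\lesssim1/p_k$. Hence $\sum1/p_k=\infty$.

Below, $\kappa\in(0,\frac12)$ is a small fixed number and $K$ is a large integer. No constant depends on $K$.

a) *Weights.* Choose $K'$ with $S=\sum_{k=K}^{K'}1/p_k\ge K$. Put $\sigma_k=1$ for $k\le K$, and $\sigma_{k+1}=\sigma_k-1/(Sp_k)$ for $K\le k\le K'$. Since $\sigma_{K'+1}=0$, there is a first $N\in[K,K']$ with $1/(Sp_N)>\kappa\sigma_N$. Redefine $\sigma_k=\sigma_N$ for $k\ge N$. Then
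$$(1-\kappa)\sigma_k\le\sigma_{k+1}\le\sigma_k,\qquad\sum_k(\sigma_k-\sigma_{k+1})^2p_k\le\frac1K,\qquad\sigma_N^2p_N\le\frac1{\kappa^2K}. \tag{4.6}$$

b) *Lipschitz risk functions.* Choose a smooth concave $G$ with $G(0)=0$, $G'(2^k)=\sigma_k^2$ for all $k\in\mathbb Z$, and $|G''|\lesssim2^{-k}(\sigma_k^2-\sigma_{k+1}^2)$ on $[2^k,2^{k+1}]$. Then $s|G''(s)|\lesssim\kappa G'(s)$. For small $\kappa$ and large $|y|$, (4.1) and (4.2) give
$$D^2(G\circ r_i)=G'(r_i)D^2r_i+G''(r_i)\nabla r_i\nabla r_i^\top\gtrsim G'(r_i)\,\Phi''(|y|)\,I. \tag{4.7}$$
Also $G\circ r_i=r_i$ on $\{r_i\le2^K\}$. So $G\circ r_i$ is convex.

Take a centred ball $B$ of radius $\asymp t_N$ whose interior contains all sets $\{r_i\le2^N\}$ and all $B_i(x)$ with $|x|\le t_N$. On $\partial B$ we have $|\nabla(G\circ r_i)|\lesssim\sigma_N^2\Phi'(t_N)$. By convexity the same bound holds on $B$.

Let $\varphi_i$ be the supremum of the tangent planes of $G\circ r_i$ at points of $B$. Then $\varphi_i$ is convex and nonnegative, it equals $G\circ r_i$ on $B$, and its Lipschitz constant is $\lesssim\sigma_N^2\Phi'(t_N)$.

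c) *The defect.* Put
$$\delta(x)=\sum_i\varphi_i(f_i(x))-\inf\Big\{\sum_i\varphi_i(y_i)\ \Big|\ \sum_iy_i=x\Big\}.$$
If $|x|\le t_{K-\ell-1}$, then $\varphi_i=r_i$ near $f_i(x)$, and so $\delta(x)=0$. If $|x|>t_N$, then $\varphi_i\ge\varphi_i(f_i(0))=0$ gives $\delta(x)\lesssim\sigma_N^2\Phi'(t_N)|x|$. This region contributes $\lesssim\sigma_N^2p_N$ to $\mathbf E\delta(X)$.

In the remaining region, let $t_j<|x|\le t_{j+1}$ and put $\Delta_j=\sigma_{j-\ell}-\sigma_{j+\ell}\lesssim\kappa\sigma_j$. By (4.5), the gradients $\nabla\varphi_i(f_i(x))=G'(r_i(f_i(x)))\,W(x)$ differ from $v=\nabla\varphi_1(f_1(x))$ by at most some
$$b\lesssim\sigma_j\Delta_j\Phi'(t_j).$$
By (4.7), $D^2\varphi_i\ge\mu I$ on $B_i(x)$, where $\mu\asymp\sigma_j^2\Phi''(t_j)$. For $f_i(x)+z\in B_i(x)$ we therefore have
$$\varphi_i(f_i(x)+z)-\varphi_i(f_i(x))-v\cdot z\ge\frac\mu2|z|^2-b|z|\ge-\frac{b^2}{2\mu}.$$
Since $b/\mu\lesssim\kappa t_j$, the middle term is nonnegative on $\partial B_i(x)$ when $\kappa$ is small. By convexity the left side is then nonnegative outside $B_i(x)$. So the lower bound $-b^2/(2\mu)$ holds for all $z$. Summing over $i$ gives
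$$\delta(x)\le \frac{nb^2}{2\mu}\lesssim\Delta_j^2\,\Phi(t_j)\lesssim\Phi(t_j)\sum_{|k-j|\le\ell}(\sigma_k-\sigma_{k+1})^2 .$$
For $|k-j|\le\ell$ we have $\Phi(t_j)P(|X|>t_j)\lesssim p_k$. With (4.6) we conclude that $\mathbf E\delta(X)\lesssim1/(\kappa^2K)$.

d) *Conclusion.* Let $(\eta_i)\in\mathcal A(X)$ with $\eta_i\le_{cx}f_i(X)$ for all $i$. Then
$$Z_K=\sum_i[\varphi_i(\eta_i)-\varphi_i(f_i(X))]+\delta(X)$$
is nonnegative, and $\mathbf EZ_K\le\mathbf E\delta(X)\to0$ as $K\to\infty$. Pointwise, $Z_K$ is eventually equal to $\sum_i[r_i(\eta_i)-r_i(f_i(X))]$. By Fatou's lemma this sum vanishes almost surely. Strict convexity gives $\eta_i=f_i(X)$. □

## 5 Efficient allocations and maximal domains

We call a rule $f$ *irreducible along a ray* if, for some unit vector $e$, all limit points of $Df(te)$ as $t\to\infty$ are irreducible. For homogeneous risk functions of a common degree, this only requires $Df(x)$ to be irreducible at one point $x\ne0$.

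The condition has a simple meaning. By (4.3) the $Df_i$ are self-adjoint for the inner product $Q$. So $Df$ is reducible exactly if the Hessians $Q_1,\dots,Q_n$ have a common nontrivial block diagonal form in some basis. In other words, the positions can be regrouped into two subportfolios that interact in no trader's Hessian. Two positive definite matrices always admit such a form. Three or more generic ones do not.

### 5.1 Characterization of efficient allocations

**Proposition 5.1** *Let $f$ be the Borch rule of risk functions of regular growth $\Phi$, and let $f$ be irreducible along a ray. Let $g_k>0$ satisfy $g_{k+1}\asymp g_k$ and $\sum g_k<\infty$. Suppose that for all large $k$ the law of $X\in L^1_d$ has, on the shell $\{2^k\le|x|<2^{k+1}\}$, a density*
$$\gtrsim\frac{2^{-kd}}{\Phi(2^k)\,g_k}.$$
*Then $f(X)$ is improvable.*

**Proof:** Write $t=|x|$. A partition of unity gives a smooth $g$ with $g\asymp g_k$ on $[2^k,2^{k+1}]$ and $t^j|g^{(j)}|\lesssim g$. This function is bounded, and $\int^\infty g\,dt/t<\infty$.

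Since $|D^2f|\lesssim1/t$, there is a narrow open cone about $e$ on whose part $U$ beyond a large radius $t_0$ the tuple $Df$ stays in a compact set of irreducible tuples. On $U$ put $m=c\,t^{-d}/(\Phi(t)g(t))$, with $c$ so small that $m\,dx\le P^X$.

Let $\omega$ be a bump centred at $e$ with support inside the cone. Define
$$F(t)=\int_{t_0}^t\omega_0(s-2t_0)g(s)\frac{ds}s,\qquad J(x)=F(t)\,\omega(x/t)\,\frac{x}{t^d},\qquad\chi(x)=\omega_0(t-2t_0)\,\omega(x/t).$$
Then $\operatorname{div}J=\chi g\,t^{-d}$. Integrability of $g/t$ gives $F(t)\lesssim\omega_0(t-2t_0)$. Together with (2.2), this yields $|D^kJ|\lesssim\sqrt\chi\,t^{1-d-k}$.

Form $T=T[J]$ with $Q=DW$, and split it by (2.5). By compactness, the derivatives of order $k$ of the coefficients of the splitting are $\lesssim t^{-k}$. Lemma 4.2 and (2.7) give
$$|D^kT_i|\lesssim\sqrt\chi\,\frac{t^{2-d-k}}{\Phi(t)},\qquad\gamma\asymp\chi g\,\frac{t^{2-d}}{\Phi(t)}.$$
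Consequently
$$|u_i|\lesssim\sqrt\chi\,g\,t,\qquad|Du_i|\lesssim g\lesssim1,\qquad m|u_i|^2\lesssim\gamma .$$
Also $m(z)\asymp m(x)$ if $|z-x|\le|x|/2$. So a) and b) of Lemma 2.2 hold. A cutoff $\zeta$ between the radii $R$ and $2R$ satisfies $\int|T_i||\nabla\zeta|\,dx\lesssim R/\Phi(R)\to0$. This is c). □

We say that $X$ has a *regular tail* if it has a density $\asymp|x|^{-d}h(|x|)$ for large $|x|$, where $h$ is regularly varying with index less than $-1$. Karamata's theorem then gives $P(|X|>t)\asymp h(t)$ and $\pi_X(t)\asymp t\,h(t)$.

**Theorem 5.2 (Efficiency of Borch allocations)** *Let $f$ be the Borch rule of risk functions of regular growth $\Phi$, and let $f$ be irreducible along a ray. If $X$ has a regular tail, then $f(X)$ is efficient if and only if*
$$\int^\infty\frac{dt}{t\,\Phi(t)\,P(|X|>t)}=\infty. \tag{5.1}$$
*Otherwise $f(X)$ is improvable.*

**Proof:** For a regular tail, (5.1) is equivalent to (4.4). If it fails, apply Proposition 5.1 with $g_k=1/(\Phi(2^k)h(2^k))$. □

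Combined with Section 3, this decides the efficiency of a rule that is given without any risk functions.

**Theorem 5.3 (Characterization of efficient allocations)** *Let $f$ be a rule whose components are smooth and bi-Lipschitz on $\mathbb R^d$, with $|D^kf_i(x)|\lesssim(1+|x|)^{1-k}$. Assume that every tuple in the closure of $Df(\mathbb R^d)$ is irreducible. Let $X$ have a regular tail and a density that is bounded away from zero on compact sets. Then the following are equivalent:*

*1) $f(X)$ is efficient.*

*2) $f(X)$ is not improvable.*

*3) $f$ is the Borch rule of risk functions of some regular growth $\Phi$, and (5.1) holds.*

**Proof:** The implication 1) ⇒ 2) is trivial, and 3) ⇒ 1) follows from Theorem 5.2.

Assume 2). Each $f_i$ has open and closed image, so it is a diffeomorphism of $\mathbb R^d$. Theorem 3.1 provides risk functions satisfying (3.1). By Theorem 5.2 it suffices to show that they have regular growth.

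The closure of $Df(\mathbb R^d)$ is compact. So the normalized $Q$ and the matrices $Q(Df_i)^{-1}$ are $\asymp I$, and their derivatives of order $k$ are $\lesssim|x|^{-k}$. Hence $\theta=-\nabla\log\lambda$ satisfies $|D^k\theta|\lesssim|x|^{-k-1}$. It follows that $\log\lambda$ has uniformly bounded oscillation on dyadic shells, and that $|D^k\lambda|\lesssim\lambda|x|^{-k}$. Put $a(t)=\lambda(te)$ for a fixed unit vector $e$. For large $|y|$, (3.1) gives
$$D^2r_i(y)\asymp a(|y|)I,\qquad|D^kr_i(y)|\lesssim a(|y|)\,|y|^{2-k}\quad(k\ge2).$$

Let $\Phi(t)$ be the mean of $r_1-r_1(0)$ over the sphere of radius $t$. This is a smooth Young function. The mean of the radial second derivative of $r_1$ is $\Phi''$, and the mean of $\Delta r_1$ is $\Phi''+(d-1)\Phi'/t$. So $(d-1)\Phi'/t$ is the mean of the tangential trace of $D^2r_1$. Hence $\Phi''\asymp a\asymp\Phi'/t$, as Definition 4.1 requires. □

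### 5.2 Maximal domains and Orlicz hearts

We call $E\subset L^1$ *solid* if $Y\in E$ and $\pi_Z\le\pi_Y$ on $[0,\infty)$ imply $Z\in E$. For a Young function $\Psi$, the Orlicz space $L_\Psi$ consists of all $Y$ with $\mathbf E\Psi(c|Y|)<\infty$ for some $c>0$. The Orlicz heart $H_\Psi$ requires this for all $c>0$. Both are solid, because
$$\mathbf E\Psi(|Y|)=\Psi'(0)\,\pi_Y(0)+\int_{(0,\infty)}\pi_Y\,d\Psi', \tag{5.2}$$
where $\Psi'$ is the right derivative. We say that $f$ is *efficient on $E$* if $f(X)$ is efficient whenever $|X|\in E$.

**Theorem 5.4 (Maximal domain)** *Let $f$ be the Borch rule of risk functions of regular growth $\Phi$, and let $f$ be irreducible along a ray. Then*
$$\mathcal D_\Phi=\Big\{Y\in L^1\ \Big|\ \int^\infty\frac{dt}{\Phi(t)\,\pi_Y(t)}=\infty\Big\}$$
*is the largest solid set on which $f$ is efficient. If $E$ is solid and $E\not\subset\mathcal D_\Phi$, then $f(X)$ is improvable for some $X$ with $|X|\in E$.*

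**Proof:** The set $\mathcal D_\Phi$ is solid, and $f$ is efficient on it by Theorem 4.3.

Let $Y\in E\setminus\mathcal D_\Phi$, and let all indices start at a large $k_0$. The numbers $a_k=1/(\Phi'(2^k)\pi_Y(2^{k+1}))$ are summable. With $\alpha$ from (4.1), put
$$g_k=\sum_ja_j2^{-\alpha|j-k|/2},\qquad b_k=\frac1{\Phi'(2^k)\,g_k}.$$
Then $\sum g_k<\infty$ and $g_{k+1}\asymp g_k$. Moreover $b_k\le\pi_Y(2^{k+1})$ and $b_{k+1}\le2^{-\alpha/2}b_k$.

Let the law of $X$ spread the mass $c\,2^{-k}b_k$ uniformly over the $k$-th shell, and put the remaining mass at $0$. For $2^k\le t<2^{k+1}$,
$$\pi_X(t)\le2c\sum_{j\ge k}b_j\lesssim c\,b_k\le c\,\pi_Y(t).$$
For $t<2^{k_0}$ the same estimate holds with $k=k_0$. So $|X|\in E$ if $c$ is small. By Proposition 5.1, $f(X)$ is improvable. □

The classical argument (2.1) gives efficiency on $H_\Psi$ when $\Psi$ dominates $\Phi$ in the ordering used by Kiesel and Rüschendorf (2014). The exact condition is as follows.

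**Corollary 5.5 (Orlicz hearts)** *Under the assumptions of Theorem 5.4, the following are equivalent for every Young function $\Psi$:*

*1) $f$ is efficient on $H_\Psi$.*

*2) $f$ is efficient on $L_\Psi$.*

*3) $\displaystyle\int^\infty\sqrt{\frac{\Psi(t)}{\Phi(t)}}\,\frac{dt}t=\infty$.*

**Proof:** The implication 2) ⇒ 1) is trivial.

3\) ⇒ 2) By (4.1), $\mathcal D_\Phi$ is invariant under scaling. So it suffices to show that it contains every unbounded $Y$ with $\mathbf E\Psi(|Y|)<\infty$. Put $c_k=\Phi'(2^k)$ and $d_k=\Psi'(2^k)-\Psi'(2^{k-1})$. By (5.2), $\sum d_k\pi_Y(2^k)<\infty$. The square root is subadditive and $c_k$ grows at least geometrically, so
$$\sum_k\sqrt{\frac{\Psi'(2^k)}{c_k}}\lesssim1+\sum_k\sqrt{\frac{d_k}{c_k}}\le1+\Big(\sum_kd_k\pi_Y(2^k)\Big)^{1/2}\Big(\sum_k\frac1{c_k\pi_Y(2^k)}\Big)^{1/2}.$$
The left side diverges, by 3) and $\Psi(t)\le t\Psi'(t)$. Hence the last series diverges, which gives $Y\in\mathcal D_\Phi$.

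1\) ⇒ 3) If the integral converges, then $q_k=\sqrt{\Psi(2^k)/\Phi(2^k)}$ is summable. Put $g_k=\sum_jq_j2^{-|j-k|}\ge q_k$. For each fixed $s\ge0$ in $\mathbb Z$,
$$\sum_k\frac{\Psi(2^{k+s})}{\Phi(2^k)g_k}\lesssim\sum_k\frac{q_{k+s}^2}{g_{k+s}}<\infty .$$
So there is an $X$ that is uniform on each large shell, with masses proportional to $1/(\Phi(2^k)g_k)$, and it satisfies $|X|\in H_\Psi$. By Proposition 5.1, $f(X)$ is improvable. □

For $\Phi(t)=t^p$, such a rule is thus efficient on $L^q$ exactly if $q\ge p$. For $\Psi(t)\asymp t^p(\log t)^{-s}$, it is efficient on $H_\Psi$ exactly if $s\le2$.

### 5.3 Quadratic risk functions

For mean–variance sharing no irreducibility assumption is needed. Let $r_i(y)=\frac12y^\top Q_iy$ with $Q_i$ symmetric positive definite. By (4.3), $f_i(x)=M_ix$ with $M_i=Q_i^{-1}Q$.

**Corollary 5.6 (Mean–variance rules)** *If the $M_i$ commute, in particular if $n=2$, then $f$ is efficient on $L^1$. Otherwise $f$ is efficient on $H_\Psi$ if and only if $\int^\infty\sqrt{\Psi(t)}\,t^{-2}dt=\infty$.*

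**Proof:** After a linear change of coordinates, $Q=I$ and the $M_i$ are symmetric positive definite.

If they commute, we may assume $M_i=\operatorname{diag}(a_{i1},\dots,a_{id})$. Then $f$ is also the Borch rule of the Lipschitz functions $\sum_j(a_{ij}^2+y_j^2)^{1/2}$, and (2.1) applies.

If they do not commute, split $\mathbb R^d$ orthogonally into minimal common invariant subspaces. One of these has dimension at least $2$. Corollary 5.5, applied to risks with values in that subspace, shows that the integral condition is necessary. Sufficiency follows from the proof of 3) ⇒ 2) and Theorem 4.3, neither of which uses irreducibility. □

The statement on Student risks in the introduction is Theorem 5.2 with $\Phi(t)=t^2$ and $h(t)=t^{-\nu}$.

## 6 Results for exponential and bounded risks

### 6.1 Exponential risk functions

Under the assumptions of Corollary 5.5, the Orlicz heart and the Orlicz space behave alike. For exponential risk functions they can differ. Let $\Psi(t)=e^t-1$, and on $\mathbb R^2$ let
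$$r_1=e^{y_1}+e^{y_2},\qquad r_2=e^{y_1+y_2/2}+e^{y_2/2},\qquad r_3=e^{y_1/2}+e^{y_1/2+y_2}.$$

**Proposition 6.1** *The Borch rule $f$ of these functions is efficient on $H_\Psi$. There is an $X$ with $|X|\in L_\Psi$ for which $f(X)\in\mathcal A(X)$ is improvable.*

**Proof:** All three gradients equal $(1,1)$ at $0$. By strict convexity, $r_i(y)-y_1-y_2\ge c|y|-C$. Hence $f$ exists, and $\sum|f_i(x)|\lesssim1+|x|+\sum r_i(f_i(x))$. Since $\sum r_i(f_i(x))\le r_1(x)+4$, the first claim follows from (2.1).

The rule is smooth and satisfies (4.3). At $f(0)=0$ the Hessians are
$$Q_1=I,\qquad Q_2=\begin{pmatrix}1&1/2\\1/2&1/2\end{pmatrix},\qquad Q_3=\begin{pmatrix}1/2&1/2\\1/2&1\end{pmatrix}.$$
A line invariant under all $Df_i(0)$ would be invariant under $Df_1(0)Df_i(0)^{-1}=Q_i$. Since $Q_2$ and $Q_3$ are symmetric and do not commute, $Df(0)$ is irreducible.

With $a_1=(1,1)$, $a_2=(0,2)$ and $a_3=(2,0)$ we have $r_i(y+sa_i)=e^sr_i(y)$. For $a=\sum a_i$ this gives
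$$f_i(x+sa)=f_i(x)+sa_i,\qquad Q(x+sa)=e^sQ(x).$$
Write $x=sa+z(1,-1)$, and let $U=\{s>0,\ |z|<z_0\}$ with $z_0$ small. On this convex set $Df$ is uniformly close to $Df(0)$. So $Df$ is irreducible on $U$, and each $f_i$ is bi-Lipschitz there. Let $X$ have the density $m=ce^{-s/2}$ on $U$. Then $|X|\in L_\Psi$ and $f(X)\in\mathcal A(X)$.

Take a bump $\omega$ with compact support in $(-z_0,z_0)$. Put $\chi=\omega_0(s-1)\omega(z)$ and
$$J=a\,\omega(z)\int_0^s\omega_0(\tau-1)e^{-\tau/2}d\tau .$$
Then $\operatorname{div}J=\chi e^{-s/2}$. Splitting $T[J]$ by (2.5) gives
$$|D^kT_i|\lesssim\sqrt\chi\,e^{-s},\qquad\gamma\asymp\chi e^{-3s/2},\qquad|u_i|+|Du_i|\lesssim\sqrt\chi\,e^{-s/2}.$$
Lemma 2.2 applies, with cutoffs in the variable $s$. □

### 6.2 Bounded risks and comonotonicity

Let two traders have the negative Cobb–Douglas utilities
$$r_1(y)=\frac1{y_1^3\,y_2},\qquad r_2(y)=\frac1{y_1\,y_2^3}$$
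as risk functions on $(0,\infty)^2$, with the value $\infty$ elsewhere. These functions are lower semicontinuous, and they are strictly convex on the quadrant. Let $f$ be their Borch rule on the quadrant.

**Theorem 6.2 (Efficiency depends on the probabilities)** *Let $X$ be uniformly distributed on $(0,1)^2$.*

*1) The bounded allocation $f(X)$ is improvable under $P$.*

*2) It is efficient under the equivalent probability measure $16(X_1X_2)^3\,dP$.*

*3) $f(X')$ is efficient for every $X'$ with finitely many values in $(0,1)^2$.*

**Proof:** For $(t,z)\in\mathbb R^2$ put $\alpha_1=e^{-2(t+z)/5}$, $\alpha_2=e^{-2(t-z)/5}$ and
$$f_1=\alpha_1\,(3e^z,e^{-z}),\qquad f_2=\alpha_2\,(e^z,3e^{-z}),\qquad x=f_1+f_2 .$$
Each of these three maps is a diffeomorphism onto the quadrant. For $x$ this holds because $t$ acts by scaling and $\partial_z\log(x_1/x_2)\ge2-\frac45$. A direct computation gives
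$$\nabla r_1(f_1)=\nabla r_2(f_2)=-\tfrac1{27}e^{2t}(e^{-z},e^z).$$
So these formulas parametrize the Borch rule, which is homogeneous of degree one.

On the unit square, $\sum r_i(f_i(x))\le\sum r_i(x/2)\lesssim(x_1x_2)^{-3}$. Hence 2) and 3) follow from (2.1).

For 1) we construct the fields of Lemma 2.2 directly, since $Df$ is reducible.

a) *Eigenvectors.* Put $\partial_\pm=\partial_z\mp\partial_t$, $v_+=(3e^z,-e^{-z})$ and $v_-=(e^z,-3e^{-z})$. Then $\det(v_+,v_-)=-8$, and
$$\partial_+f_1=\alpha_1v_+,\quad\partial_+f_2=\tfrac35\alpha_2v_+,\quad\partial_-f_1=\tfrac35\alpha_1v_-,\quad\partial_-f_2=\alpha_2v_-,$$
$$\partial_zv_+=\tfrac54v_+-\tfrac34v_-,\qquad\partial_zv_-=\tfrac34v_+-\tfrac54v_-. \tag{6.1}$$
Thus $\partial_\pm x=c_\pm v_\pm$, where $c_+=\alpha_1+\frac35\alpha_2$ and $c_-=\frac35\alpha_1+\alpha_2$. Also $Df_i\,v_\pm=\mu_{i\pm}v_\pm$, where the $\mu_{i\pm}$ are positive functions of $z$ with
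$$\mu_{1+}\mu_{2-}-\mu_{1-}\mu_{2+}=\frac{16\,\alpha_1\alpha_2}{25\,c_+c_-}>0. \tag{6.2}$$

b) *A divergence free field.* For smooth functions $b_\pm(t,z)$ put
$$A=e^{-6t/5}(b_+v_++b_-v_-),\qquad T=\frac{(\partial_-A)\,v_+^\top}{c_-}-\frac{(\partial_+A)\,v_-^\top}{c_+}.$$
In the variable $x$, the $j$-th row of $T$ is $-8(\partial_2A_j,-\partial_1A_j)$. So $\operatorname{div}T=0$. Write $T=\sum_{j,k\in\{+,-\}}\tau_{jk}v_jv_k^\top$. By (6.1),
$$\tau_{\pm\pm}=\frac{e^{-6t/5}}{c_\mp}\,\mathcal L_\pm b,\qquad\mathcal L_\pm b:=(\partial_t\pm\partial_z)b_\pm+\tfrac1{20}b_\pm+\tfrac34b_\mp .$$

Let $S=(t_0,\infty)\times(0,\pi)$, and put $b_+^0=\mathbb 1_S\cos(z/2)$ and $b_-^0=\mathbb 1_S\sin(z/2)$. Inside $S$,
$$\mathcal L_\pm b^0=\tfrac1{20}b^0_\pm+\tfrac14b^0_\mp\ge\tfrac1{20}.$$
Both functions jump upwards at $t=t_0$. The only other jumps are an upward jump of $b^0_+$ at $z=0$ and a downward jump of $b_-^0$ at $z=\pi$. Each jump contributes a nonnegative measure to $\mathcal L_\pm b^0$. Hence $\mathcal L_\pm b^0\ge\frac1{20}\mathbb 1_S$ in the sense of distributions.

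Let $\omega$ be the bump on the unit disc of the $(t,z)$-plane. Put $b_\pm=\omega*b^0_\pm$ and $\chi=\omega*\mathbb 1_S$. The operators $\mathcal L_\pm$ have constant coefficients. With (2.2) and the Cauchy–Schwarz inequality we get
$$\mathcal L_\pm b\ge\chi/20,\qquad|D^kb_\pm|\lesssim\sqrt\omega*\mathbb 1_S\lesssim\sqrt\chi. \tag{6.3}$$

c) *Splitting.* By (6.2) we can solve $\sum_is_i\mu_{i+}=\tau_{+-}$ and $\sum_is_i\mu_{i-}=-\tau_{-+}$ for $s_1,s_2$. Put
$$T_i=\tfrac12\tau_{++}v_+v_+^\top+\tfrac12\tau_{--}v_-v_-^\top+s_i\big(\mu_{i+}v_+v_-^\top-\mu_{i-}v_-v_+^\top\big).$$
Then $T_1+T_2=T$, and
$$\operatorname{sym}(T_iDf_i^\top)=\tfrac12\mu_{i+}\tau_{++}v_+v_+^\top+\tfrac12\mu_{i-}\tau_{--}v_-v_-^\top .$$

d) *Verification.* Let $U$ be the image of $\{t>t_0-2,\ -2<z<\pi+2\}$ under $x$, with $t_0$ so large that $U\subset(0,1)^2$. Take $m=1$. Each $f_i$ maps the convex sector $-2<z<\pi+2$ onto a convex sector, and $Df_i$ and its inverse are bounded there. So $f_i$ is bi-Lipschitz on $U$.

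On $U$ we have $|x|\asymp c_\pm\asymp e^{-2t/5}$, and each derivative in $x$ costs a factor $|x|^{-1}$. Thus (6.3) gives
$$\operatorname{sym}(T_iDf_i^\top)\gtrsim\chi|x|^2I,\qquad|D^kT_i|\lesssim\sqrt\chi\,|x|^{2-k},\qquad|u_i|^2\lesssim\chi|x|^2,\qquad|Du_i|\lesssim1 .$$
The extension of $u_i$ by zero is smooth off the origin and continuous at the origin, hence Lipschitz. A cutoff $\zeta$ between the radii $\rho$ and $2\rho$ satisfies $\int|T_i||\nabla\zeta|\,dx\lesssim\rho^3$, which tends to $0$ with $\rho$. Lemma 2.2 proves 1). □

For $d=1$, the efficiency of a bounded allocation is equivalent to comonotonicity, so it depends on $P$ only through its null sets. No characterization of this kind exists for vectors.

**Corollary 6.3** *Let $d\ge2$ and $n\ge2$. No property of bounded allocations that is invariant under equivalent changes of the probability measure is equivalent to efficiency. In particular, no condition on the support of the joint law characterizes efficiency.*

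**Proof:** Extend the allocation of Theorem 6.2 by zero coordinates and by traders with zero shares. A coordinate that vanishes for $\xi_i$ also vanishes for every $\eta_i\le_{cx}\xi_i$. So statements 1) and 2) of the theorem remain true. □
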